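# Resolution Limit and Sample Complexity of Convex LRMR based Passive SAR Imaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Passive synthetic aperture radar (SAR) can form an image by correlating the signals of two receivers and solving a low-rank matrix recovery (LRMR) problem. Mason and Yazıcı showed that nuclear-norm minimization is exact in the limit of infinite center frequency. Their isometry argument needs at least $N^2$ samples for $N$ pixels.

We determine, up to logarithmic factors, when stable recovery is possible at a finite frequency. On a randomly jittered grid, and under a nondegeneracy condition on the flight paths, any fixed scene is recovered exactly and stably from $O(N\log^8N)$ samples with high probability. Up to logarithms, the pixel spacing can be as small as $\sqrt{\lambda_c\min\{L,\Delta_F\}}$, where $\lambda_c$ is the wavelength, $L$ the scene size and $\Delta_F$ the Fourier range resolution. No method, on any grid, improves either bound by more than logarithmic factors. The guarantee extends to phaseless imaging of distributed scenes.

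## I. Introduction

A passive radar has no transmitter of its own and relies on broadcast or communication signals. These signals are narrowband, so Fourier based processing gives coarse range resolution. A basic question is how much finer a passive SAR can resolve, and from how many measurements.

The LRMR approach of [2] correlates the signals of two moving receivers. The correlations are linear in the rank-one matrix $\rho\rho^*$, where $\rho\in\mathbb C^N$ is the reflectivity. The main theorem of Mason and Yazıcı [1, Theorem 7] states that nuclear-norm minimization recovers this matrix as the center frequency $\omega_c$ tends to infinity, if the pixel spacing $\Delta$ is large compared with the wavelength. It gives no finite frequency, sample count or noise bound.

The closest later result is due to Yonel, Son and Yazıcı [4], who use generalized Wirtinger flow [3] with a growing number of static receivers. For real scenes in the far field, they obtain the condition $\Delta^2\gtrsim\lambda_c\sqrt{L\Delta_F}$. Their sample count is of order $N^{3/2}$, reduced to $N^{5/4}$ at a fixed spacing. Demanet and Jugnon [5] prove convex recovery when the correlated pairs form a well-connected graph, but two receivers on different tracks give only a matching. Linear sample counts are known for independent random measurements under moment conditions [7]–[9]. Those hypotheses are not known to hold for a radar aperture near its resolution limit.

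In this paper, we show that with $M$ frequency samples, $P$ slow-time samples, bandwidth $B$ and wave speed $c_0$, stable recovery is governed by

$$D=\min\{M,\,1+BL/c_0\}\cdot\min\{P,\,1+\omega_cL/c_0\}.\tag{1}$$

The convex program succeeds when $D$ exceeds $N$ by a power of a logarithm (Theorem 5). Every method is unstable when $N$ exceeds $D$ by a power of a logarithm (Theorem 7). Compared with [4], and up to logarithms, this lowers the admissible pixel area by the factor $\sqrt{L/\Delta_F}$ when $L\ge\Delta_F$, lowers the sample exponent to one, and uses only two receivers. Our stability guarantee is for each fixed scene on a jittered grid, whereas [1] and [4] treat all scenes on a fixed grid.

The analysis uses independence across pixels in place of independence across measurements, and it avoids the restricted isometry property (RIP). The last step follows the approximate dual certificate method of [6], [7]. The matrix estimates adapt random-partition decoupling [10] and the analysis of random subdictionaries [11], [12] to a fourth-order form. We also use Maurey's empirical method, as in [13]. The converse is a degrees-of-freedom count in the tradition of [14], [15].

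Section II gives the model and Section III a general recovery criterion. Section IV contains the main results, and Section V treats phaseless data. Sections VI and VII discuss the results and conclude. Proofs are in the appendices.

## II. Passive SAR Forward Model

### A. Received Signals

The receivers follow paths $\gamma_1(s),\gamma_2(s)$ for $s\in S=[0,1]$, and the transmitter is at $\mathbf y$. A ground point is $\mathbf x=(x,\psi(x))$ with $x\in\mathbb R^2$. We assume that $\gamma_1,\gamma_2,\psi$ are real analytic and that no antenna meets the scene center $x=0$. The bistatic ranges are

$$\phi_i(s,x)=|\mathbf y-\mathbf x|+|\mathbf x-\gamma_i(s)|.$$

We keep these phases exactly. The proofs also apply when the transmitter term is linearized. As in [1], we use the Born and start-stop approximations and treat the amplitudes as constants, which we divide out.

For known sites $x_1,\dots,x_N$, put

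$$a_k(\omega,s)=e^{-\mathrm i\omega\phi_1(s,x_k)/c_0},\qquad b_k(\omega,s)=e^{-\mathrm i\omega\phi_2(s,x_k)/c_0}.$$

With $A_1u=\sum_ku_ka_k$ and $A_2u=\sum_ku_kb_k$, the received signals are $f_i=A_i\rho$.

### B. Correlated Measurements

The noiseless data are $f_1\overline{f_2}=\mathcal F(\rho\rho^*)$, where

$$\mathcal F(X)=\sum_{k,l}X_{kl}\,a_k\overline{b_l}.$$

The *Kronecker scene* $\rho\rho^*$ determines $\rho$ up to a global phase.

### C. Discretization

The scene $[-L/2,L/2]^2$ is divided into $N\ge4$ square pixels of side $\Delta=L/\sqrt N$. On a *jittered grid*, the sites are independent and $x_k$ is uniform on the central square of side $\Delta/2$ in pixel $k$. Distinct sites are then at least $\Delta/2$ apart.

We assume $0\le B\le\omega_c$. The samples are the $MP$ pairs $(\omega_m,s_p)$ with

$$\omega_m=\omega_c-\frac B2+\frac{(m-1/2)B}{M},\qquad s_p\in\Big[\frac{p-1}P,\frac pP\Big].$$

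The slow times are *jittered* if they are uniform in their cells, independently of each other and of the sites.

For a function $w$ on the samples, $\langle w\rangle$ is its average and $\|w\|_q=\langle|w|^q\rangle^{1/q}$. The Euclidean and operator norms are written $\|\cdot\|$, and the nuclear and Frobenius norms $\|\cdot\|_*$ and $\|\cdot\|_F$.

**Table I: Notation**

| Symbol | Description |
|---|---|
| $\kappa=\omega_c/c_0$, $\beta=B/c_0$ | Center wavenumber and wavenumber bandwidth |
| $\lambda_c=2\pi/\kappa$ | Wavelength |
| $\Delta_F=\pi/\beta$ | Fourier range resolution |
| $\Delta_*=\sqrt{\lambda_c\min\{L,\Delta_F\}}$ | Critical spacing |
| $\ell=\log(NMP)$ | Logarithmic factor |

## III. Convex Image Reconstruction

### A. The Optimization Problem

Given $d=\mathcal F(\rho\rho^*)+e$ with $\|e\|_1\le\eta$, we solve

$$\text{minimize }\|X\|_*\quad\text{subject to}\quad\|\mathcal F(X)-d\|_1\le\eta.\tag{2}$$

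For $\eta=0$ this is the nuclear-norm problem of [1]. Adding the constraint $X\succeq0$ gives the trace problem of [1].

**Definition 1.** The map $\mathcal F$ is *$C$-stable at $\rho$* if every $X\in\mathbb C^{N\times N}$ satisfies

$$\|X-\rho\rho^*\|_*\le C\ell^3\|\mathcal F(X-\rho\rho^*)\|_1+C\ell^2\big(\|X\|_*-\|\rho\|^2\big)_+.\tag{3}$$

Since $\rho\rho^*$ is feasible, (3) implies that every minimizer of (2), with or without $X\succeq0$, satisfies

$$\|\hat X-\rho\rho^*\|_*\le2C\ell^3\eta.\tag{4}$$

In particular, recovery is exact when $\eta=0$.

### B. Recovery Criteria

We begin with an elementary observation. Under the nondegeneracy of the phase used in [1], exactness alone needs no condition on frequency or spacing.

**Proposition 1.** *Let $B>0$, and fix any sites for which the $N^2$ functions $\tau_{kl}(s)=\phi_1(s,x_k)-\phi_2(s,x_l)$ are distinct. For every $\omega_c$, the map $\mathcal F$ is injective once $M$ and $P$ are large enough.*

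*Proof.* See Appendix C-A.

Resolution is therefore a question of stability. The RIP cannot settle it with few samples. At any one sample there are unit vectors $u,v$ with $|A_1u|=|A_2v|=\sqrt N$, so $\|\mathcal F(uv^*)\|_2^2\ge N^2/(MP)$. A matrix with a single unit entry has an image of norm one. Hence the RIP over rank-one matrices, with constant bounded away from one, forces $MP\gtrsim N^2$.

Our substitute uses the kernel

$$K(k_1,k_2,k_3,k_4)=\langle a_{k_1}\overline{a_{k_2}}\,b_{k_3}\overline{b_{k_4}}\rangle.$$

Call a quadruple *trivial* if $k_1=k_2$ and $k_3=k_4$. Let $\mu_4$ be the maximum of $|K|$ over nontrivial quadruples. Let $\mu_2$ be its maximum over nontrivial quadruples with only two distinct entries.

**Theorem 2.** *For each $t\ge1$ there are $c,C>0$, depending only on $t$, with the following property. Let $\mathcal J$ be a finite sample set, and let $\ell$ be any number with $\ell\ge\log(N|\mathcal J|)$. Put $\nu=c\ell^{-8}$ and $\mu=c\ell^{-6}$. Let $(a_k,b_k)$, $1\le k\le N$, be independent pairs of random unimodular functions on $\mathcal J$ such that, for all $w$,*

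$$\sum_k\mathbb E|\langle wa_k\rangle|^2\le\nu\|w\|_2^2,\qquad\sum_k\mathbb E|\langle wb_k\rangle|^2\le\nu\|w\|_2^2.\tag{5}$$

*Fix a unit vector $\rho$ and define the event*

$$\mathcal E=\big\{\mu_2\le\mu,\ \ \min\{\mu_4,\|\rho\|_\infty\}\le\mu\big\}.$$

*The probability that $\mathcal E$ holds and $\mathcal F$ is not $C$-stable at $\rho$ is at most $e^{-t\ell}$.*

*Proof.* See Appendix B.

No independence between $a_k$ and $b_k$, or between samples, is assumed. The coherences need only be logarithmically small.

## IV. Resolution and Sampling Guarantees for Passive SAR

Let $\xi_i(s)=\nabla_x\phi_i(s,0)\in\mathbb R^2$ be the bistatic look vectors. We use one of two conditions, the second of which implies the first.

- **(G1)** None of the curves $\xi_1$, $\xi_2$, $\xi_1+\xi_2$, $\xi_1-\xi_2$ lies in a straight line.
- **(G2)** The curve $(\xi_1,\xi_2)$ lies in no affine hyperplane of $\mathbb R^4$.

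For example, take flat ground and horizontal circular paths centered above the scene. Each $\xi_i$ is then a constant plus a rotating vector. If the angular speeds are nonzero and differ in magnitude, (G2) holds, because sinusoids of different frequencies are linearly independent. If the receivers follow one circle with a fixed angular offset outside $\pi\mathbb Z$, as in the simulations of [1], then (G1) holds.

Below, the length $L_0>0$ and the interval $S'\subset S$ depend only on the geometry, that is, on $\phi_1,\phi_2$. Constants depend only on the geometry and on $t$. Let $\mathcal J$ be the set of samples whose slow-time cell lies in $S'$. In the next two lemmas, averages are taken over $\mathcal J$.

**Lemma 3.** *Assume (G1), $L\le L_0$ and $P\ge C$. On a jittered grid, for any slow times, (5) holds with $\nu=CN/D$.*

*Proof.* See Appendix C-B.

**Lemma 4.** *Assume also $\kappa\Delta\ge1$, and fix any sites that are $\Delta/2$-separated. Then*

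$$\mu_2\le C(\kappa\Delta)^{-1/4}+r.$$

*Here $r=C\kappa L/P$ for arbitrary slow times. For jittered slow times, one may take $r=C\sqrt{\ell/P}$ with probability at least $1-e^{-t\ell}$. Under (G2), the same bounds hold for $\mu_4$.*

*Proof.* See Appendix C-C.

The two lemmas verify the hypotheses of Theorem 2 and give our main result.

**Theorem 5.** *Let $t\ge1$ and $L\le L_0$, and use a jittered grid. Suppose that*

$$D\ge CN\ell^8,\qquad\min\{P,\kappa\Delta\}\ge C\ell^{24},\tag{6}$$

*and that the slow times are either jittered, or deterministic with $P\ge C\ell^6\kappa L$. Fix $\rho\in\mathbb C^N\setminus\{0\}$ and assume one of the following:*

1. *(G2) holds, and $\rho$ is arbitrary.*
2. *(G1) holds, and $\|\rho\|_\infty\le\|\rho\|/(C\ell^6)$.*

*Then, with probability at least $1-2N^{-t}$, the map $\mathcal F$ is $C$-stable at $\rho$. In particular, $\rho\rho^*$ is the unique solution of (2) for $\eta=0$, and (4) holds for every noise vector with $\|e\|_1\le\eta$.*

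*Proof.* See Appendix C-D.

**Corollary 6.** *Suppose that*

$$\Delta\ge C\max\{\Delta_*\log^4N,\ \lambda_c\log^{24}N\}.$$

*Then (6) holds for some $M,P$ with $MP\le CN\log^8N$. With jittered slow times, Theorem 5 therefore applies with this many samples.*

*Proof.* See Appendix C-D.

Both bounds are optimal up to logarithms.

**Theorem 7.** *Let $L\le L_0$, $T\ge1$ and $N\ge CT^2D$. Fix any sites in the scene, any slow times, and any reconstruction map $\mathcal R$. For at least a quarter of the unit vectors $\rho\in\mathbb C^N$, in outer measure, there is a noise vector with $\|e\|_\infty\le8Ne^{-T}$ such that*

$$\|\mathcal R(\mathcal F(\rho\rho^*)+e)-\rho\rho^*\|_F\ge\tfrac12.$$

*Proof.* See Appendix C-E.

Take $T$ to be a large multiple of $\log N$. Then even a noise amplification polynomial in $N$ requires $D\gtrsim N/\log^2N$. We have $D\le MP$, and $D\lesssim L^2/\Delta_*^2$ when $L\ge\lambda_c$. Stable recovery thus requires

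$$MP\gtrsim N/\log^2N\qquad\text{and}\qquad\Delta\gtrsim\Delta_*/\log N.$$

Since Theorem 7 holds for every grid, averaging shows that it also limits guarantees for a fixed scene on a random grid.

## V. Phaseless Passive Imaging

When $\gamma_1=\gamma_2$, the data are the intensities $|f_1|^2$, as in [16] and [1, Section V]. Some restriction on the scene is now necessary, because all single-pixel scenes of unit norm give the same data. We use a flatness condition of the kind familiar from [17].

**Theorem 8.** *Suppose that $\gamma_1=\gamma_2$ and that $\xi_1$ does not lie in a straight line. Under the grid, frequency and sampling hypotheses of Theorem 5, its conclusion holds for each fixed $\rho\ne0$ with $\|\rho\|_\infty\le\|\rho\|/(C\ell^6)$.*

*Proof.* See Appendix C-F.

## VI. Discussion

For scenes larger than a range cell, the critical spacing is the geometric mean of the wavelength and the Fourier range resolution. For a DVB-T signal at 760 MHz with 8 MHz of bandwidth, $\Delta_F\approx19$ m and $\Delta_*\approx2.7$ m. These figures illustrate the scaling only. Our constants and logarithmic exponents are not optimized, and they do not certify a particular small system.

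The results support the super-resolution claim of [1], but show that bandwidth matters at a finite frequency. The condition $\Delta\gg\lambda_c$ does not ensure stability. When $\Delta\ll\Delta_*$, noise of size $8N\exp(-c\Delta_*/\Delta)$ defeats every method. The proof of Theorem 7 applies equally to the uncorrelated signals $f_1,f_2$, so correlation costs only logarithmic factors in resolution.

Inequality (3) also covers the regularized objective $\operatorname{Tr}X+\|X\|_F^2/\Lambda$, $X\succeq0$, used for computation in [1]. For $\|\rho\|=1$ and noiseless data, its minimizer satisfies

$$\operatorname{Tr}X-1\le(1-\|X\|_F^2)/\Lambda\le2\|X-\rho\rho^*\|_*/\Lambda.$$

By (3), the minimizer equals $\rho\rho^*$ for every finite $\Lambda>2C\ell^2$.

As in [1], the scatterers lie on known sites, and we do not analyze grid mismatch. The jitter can be made smaller. For squares of side $\sigma\le\Delta/2$, the same proof works when $D\ge C(L/\sigma)^2\ell^8$. We do not prove the optimal threshold for an exactly periodic grid, or for all scenes simultaneously.

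## VII. Conclusion

We replaced the infinite-frequency guarantee for convex passive SAR imaging by a finite-frequency guarantee that is stable under noise. On a jittered grid, two receivers and a nearly linear number of correlations suffice at pixel spacings within logarithmic factors of $\sqrt{\lambda_c\min\{L,\Delta_F\}}$. The converse shows that only logarithmic improvements remain possible.

## Appendix A: Standard Estimates

**Matrix Chernoff inequality** [18, Theorem 1.1]. Let $W_i$ be independent positive semi-definite matrices of dimension $n$, with $\|W_i\|\le R$ and $\|\sum\mathbb EW_i\|\le v$. Then $\mathbb P(\|\sum W_i\|\ge u)\le n(ev/u)^{u/R}$ for $u\ge ev$.

If the $W_i$ are not bounded, apply this to $W_i\mathbf 1\{\|W_i\|\le R\}$. For $n\le e^\ell$, outside an event of probability $e^{-t\ell}$,

$$\max_i\|W_i\|\le R\quad\Longrightarrow\quad\Big\|\sum_iW_i\Big\|\le e^2v+(t+1)\ell R.\tag{7}$$

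We also use (7) for nonnegative scalars.

**Hoeffding's inequality.** Independent complex variables with $|Z_i|\le c_i$ satisfy

$$\mathbb P\Big(\Big|\sum(Z_i-\mathbb EZ_i)\Big|>u\Big)\le4\exp\Big(-\frac{u^2}{4\sum c_i^2}\Big).$$

**Van der Corput's lemma** [19, Chapter VIII]. If $\theta$ is real and $|\theta^{(n)}|\ge R$ on an interval, with $n\ge2$, then $|\int e^{\mathrm i\theta}|\le C_nR^{-1/n}$. For $n=1$, integration by parts gives $O(R^{-1})$ on a subinterval of $S$, provided $|\theta''|=O(R)$.

**Chebyshev approximation** [20, Theorem 8.2]. Suppose a function is holomorphic and bounded by $R$ inside the Bernstein ellipse of parameter $\varrho>1$ about $S$. Then on $S$ it is within $2R\varrho^{-n}/(\varrho-1)$ of a polynomial of degree $n$.

## Appendix B: Proof of Theorem 2

A bound holds *w.h.p.* if, for every $t$, the probability that $\mathcal E$ holds and the bound fails is at most $e^{-t\ell}$, with implied constants depending only on $t$. We may intersect $e^{O(\ell)}$ such statements. We call the pair $(a_k,b_k)$ *site $k$*. The letters $g,g'$ denote any of $a,\bar a,b,\bar b$, all of which satisfy (5).

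Testing (5) on the indicator of one sample gives $\nu\ge N/|\mathcal J|\ge e^{-\ell}$.

### A. Removing Large Means

By (5) and Cauchy–Schwarz, $|\langle w\,\mathbb Ef_i\rangle|\le\sqrt\nu\|w\|_2$. Hence $\|\mathbb Ef_i\|_2^2\le\nu$.

Delete the samples at which $|\mathbb Ef_1|>1$ or $|\mathbb Ef_2|>1$. This is a deterministic set containing a fraction at most $2\nu\le1/2$ of the samples. After renormalizing the average, (5) holds with $2\nu$, and each $|K|$ becomes at most $2|K|+4\nu$. The norm $\|\cdot\|_1$ at most doubles. These changes affect only $c$ and $C$, so we assume $\|\mathbb Ef_i\|_\infty\le1$.

Now assign each index independently and uniformly to one of four color classes $I_1,\dots,I_4$. Hoeffding's inequality, applied jointly to colors and sites, gives w.h.p.

$$\Big\|\sum_{k\in I_q}\rho_ka_k\Big\|_\infty+\Big\|\sum_{k\in I_q}\rho_kb_k\Big\|_\infty\lesssim\sqrt\ell,\qquad q=1,\dots,4.\tag{8}$$

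We call these sums and their conjugates *partial fields*. Summing over $q$ gives $\|f_i\|_\infty\lesssim\sqrt\ell$.

### B. A Bilinear Estimate

**Lemma 9.** *Let $I,I'$ be disjoint index sets, let $w$ depend only on the sites outside $I\cup I'$, and fix $\tau>0$. Put $G_{kl}=\langle wg_kg'_l\rangle$ for $k\in I$ and $l\in I'$. W.h.p., if $\max|G_{kl}|\le\tau$, then*

$$\|G\|\lesssim\ell\tau+\sqrt{\ell\nu}\,\|w\|_\infty.$$

*Proof.* Condition on $w$. Applying (7) to the rank-one projections onto the $g_k$ gives $\|\sum_{k\in I}u_kg_k\|_2^2\lesssim\ell\|u\|^2$ for all $u$.

Condition on the sites in $I'$ and apply (5) and (7) to $\sum_k|G_{kl}|^2$. Every column $G_l$ then satisfies

$$\|G_l\|^2\lesssim\nu\|w\|_\infty^2+\ell\tau^2.$$

Now condition on the sites in $I$ instead. The columns are independent, and for unit $u$, (5) gives

$$\sum_l\mathbb E|u^TG_l|^2\le\nu\Big\|w\sum_ku_kg_k\Big\|_2^2\lesssim\ell\nu\|w\|_\infty^2.$$

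Applying (7) to $GG^*=\sum_lG_lG_l^*$ proves the claim. ∎

### C. The Fourth-Order Form

Define

$$Q(u_1,u_2,u_3,u_4)=\big\langle(A_1u_1)\overline{(A_1u_2)}(A_2u_3)\overline{(A_2u_4)}\big\rangle.$$

**Lemma 10.** *W.h.p., the following hold with $\varepsilon\lesssim\ell^2\sqrt\nu+\ell^3\mu+\ell\sqrt\mu$. First, $\|A_i^*A_i-\mathrm{Id}\|\le\varepsilon$ for $i=1,2$. Second, whenever two of the arguments equal $\rho$ and the other two are arbitrary unit vectors,*

$$|Q(u_1,u_2,u_3,u_4)-(u_2^*u_1)(u_4^*u_3)|\le\varepsilon.\tag{9}$$

*Proof.* Call the two slots holding $\rho$ *fixed* and the other two *free*. Each sum below is a form in the free vectors, of norm at most $N^2$. We suppress conjugations of coefficients, which do not affect the estimates.

*Decoupling.* Let $F$ be a sum over tuples of $r\le4$ distinct indices. Give each of the $r$ positions its own color, and let $F^{\rm col}$ keep the terms in which every index has the color of its position. Then $F=4^r\mathbb E_{\rm col}F^{\rm col}$.

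Suppose that $\|F^{\rm col}\|\le\varepsilon'$ fails on $\mathcal E$ with probability at most $e^{-(t+3)\ell}$. By Markov's inequality, outside a set of sites of probability $e^{-t\ell}$, the bad colorings have conditional probability at most $e^{-3\ell}$. Then

$$\|F\|\le256(\varepsilon'+N^2e^{-3\ell})\le256(\varepsilon'+\nu).$$

It therefore suffices to bound colored sums. We do so conditionally on the colors, using (8).

*Gram matrices.* The matrix $A_i^*A_i-\mathrm{Id}$ has zero diagonal, and its entries are at most $\mu_2$ in modulus. Decoupling and Lemma 9 with $w=1$ bound its norm by $O(\ell\mu+\sqrt{\ell\nu})$.

*Main terms.* Expand $Q$ as a sum over $(k_1,k_2,k_3,k_4)$. The terms with $k_1=k_2$ sum to $(u_2^*u_1)(u_4^*A_2^*A_2u_3)$. Those with $k_3=k_4$ sum to $(u_2^*A_1^*A_1u_1)(u_4^*u_3)$. Those with both sum to $(u_2^*u_1)(u_4^*u_3)$. By inclusion–exclusion, these terms give the main term of (9), up to the Gram errors.

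In the remaining terms, $k_1\ne k_2$ and $k_3\ne k_4$. There are two patterns with just two distinct indices, and each contributes at most $\mu_2$ by Cauchy–Schwarz. Otherwise, either all indices are distinct, or exactly one pair of slots shares an index. Such a pair has one slot in $\{1,2\}$ and one in $\{3,4\}$.

*A scalar bound.* Write $K_{klin}$ for the kernel with $k,l$ in the free slots and $i,n$ in the fixed slots. For $k,l,i\notin I_4$, not necessarily distinct, put

$$Z_{kli}=\sum_{n\in I_4}\rho_nK_{klin}.$$

Each quadruple here is nontrivial, so $|\rho_nK_{klin}|\le\min\{\|\rho\|_\infty,\mu_4\}\le\mu$ on $\mathcal E$. Given the sites outside $I_4$, these moduli are independent. By (5) and Cauchy–Schwarz, their means sum to at most $\sqrt\nu$. Thus (7) gives w.h.p.

$$\max|Z_{kli}|\lesssim\zeta:=\sqrt\nu+\ell\mu.\tag{10}$$

*Case 1: neither fixed slot is paired.* For $k,l\in I_1\cup I_2$, put $G_{kl}=\sum_{i\in I_3}\rho_iZ_{kli}$. Given the sites outside $I_3$, the summands are independent. Moreover $Z_{kli}=\langle wg_i\rangle$, where $|w|$ is the modulus of a partial field on $I_4$. By (5) and (8), the expected moduli of the summands add up to $O(\sqrt{\ell\nu})$. By (7) and (10), $\max|G_{kl}|\lesssim\ell\zeta$.

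If the free slots are paired, the colored form is $\sum_{k\in I_1}u_kv_kG_{kk}$, which has norm $O(\ell\zeta)$. If all indices are distinct, apply Lemma 9 on $I_1\times I_2$, with $w$ a product of two partial fields. The norm is $O(\ell^2\zeta+\ell^{3/2}\sqrt\nu)=O(\ell^2\zeta)$.

*Case 2: a fixed slot is paired with a free slot.* Label the slots so that $i=k$. The colored form has matrix $G_{kl}=\rho_kZ_{klk}$, with $k\in I_1$ and $l\in I_2$. Its columns have norm $O(\zeta)$ by (10), and they are independent given the sites outside $I_2$.

For unit $u$ we have $u^TG_l=\langle wg_l\rangle$. Here $w$ is a partial field times a function bounded by $\sum_k|u_k\rho_k|\le1$. Hence $\|\sum_l\mathbb EG_lG_l^*\|\lesssim\ell\nu$, and (7) gives $\|G\|\lesssim\sqrt\ell\,\zeta$.

*Case 3: the fixed slots are paired.* The matrix is $G_{kl}=\langle wg_kg'_l\rangle$ on $I_1\times I_2$. Up to conjugation, $w$ is $\sum_{i\in I_3}\rho_i^2a_ib_i$ or $\sum_{i\in I_3}|\rho_i|^2a_i\bar b_i$. Thus $\|w\|_\infty\le1$ and $|G_{kl}|\le\mu_4$. Also,

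$$|G_{kl}|^2\le\|w\|_2^2\le\sum_i|\rho_i|^4+\mu_2\le\|\rho\|_\infty^2+\mu_2.$$

On $\mathcal E$, one of these two bounds gives $|G_{kl}|\le\sqrt{2\mu}$. Lemma 9 yields $\|G\|\lesssim\ell\sqrt\mu+\sqrt{\ell\nu}$.

Summing over the finitely many patterns proves (9). ∎

### D. Fields Do Not Concentrate on Small Sets

**Lemma 11.** *Fix $0<\delta\le1$. W.h.p., every $J\subset\mathcal J$ with $|J|\le\delta|\mathcal J|$ and every $u$ satisfy*

$$\|\mathbf 1_JA_iu\|_2^2\lesssim(\nu\ell+\delta\ell^3)\|u\|^2,\qquad i=1,2.$$

*Proof.* We treat $A_1$. By duality, it suffices to bound $\sum_k|\langle wa_k\rangle|^2$ for all $w$ with $\|w\|_2\le1$ and $\|w\|_1\le\sqrt\delta$.

Put $R=\sqrt{2\delta}$. The functional $z\mapsto\langle wz\rangle$ is a convex combination of the $4|\mathcal J|$ functionals $z\mapsto R\,\mathrm i^qz(j)$, where $0\le q\le3$ and $j\in\mathcal J$.

For each $\tau=2^{-r}R$ with $0\le r\le\lceil\log_2N\rceil$, set $n=\lceil12\ell R^2/\tau^2\rceil$. Let $\mathcal N_\tau$ be the set of averages of $n$ of these functionals, so that $|\mathcal N_\tau|\le e^{n\ell}$. For $v\in\mathcal N_\tau$, put

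$$Y_v=\#\{k:|v(a_k)|>2\tau\}.$$

This is a sum of independent indicators, so $\mathbb Ee^{Y_v}\le e^{2\mathbb EY_v}$. By a union bound, w.h.p.

$$Y_v\le2\mathbb EY_v+O(n\ell)\qquad\text{for all }\tau\text{ and all }v\in\mathcal N_\tau.\tag{11}$$

Fix a realization satisfying (11), and fix $w$ and $\tau$. Draw $v$ by averaging $n$ independent samples from the convex combination that represents $w$. For each unimodular $z$, Hoeffding's inequality gives

$$\mathbb P_v\big(|v(z)-\langle wz\rangle|>\tau\big)\le4e^{-3\ell}\le\frac1{4N}.$$

Let $a'_k$ be an independent copy of $a_k$. Averaging over $v$ shows that some $v\in\mathcal N_\tau$ satisfies

$$\#\{k:|v(a_k)-\langle wa_k\rangle|>\tau\}+\sum_k\mathbb P'\big(|v(a'_k)-\langle wa'_k\rangle|>\tau\big)\le\tfrac12.$$

The first term is an integer and so vanishes. The bound on the second term, together with (5) and Chebyshev's inequality, gives $\mathbb EY_v\le\nu/\tau^2+1/2$. By (11),

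$$\tau^2\,\#\{k:|\langle wa_k\rangle|>3\tau\}\le\tau^2Y_v\lesssim\nu+\delta\ell^2.$$

Every $|\langle wa_k\rangle|$ is at most $R$. It either lies in $(3\tau,6\tau]$ for one of the $O(\ell)$ values of $\tau$, or is at most $3R/N$. Summing the squares proves the lemma. ∎

### E. Completion of the Proof

Take $\delta=c_1\ell^{-4}$, with $c_1$ small in terms of $t$. For small $c$, Lemma 11 and (8) give

$$\|\mathbf 1_JA_iu\|_2\,\max\{\|f_1\|_\infty,\|f_2\|_\infty\}\le\tfrac14\|u\|\qquad\text{whenever }|J|\le\delta|\mathcal J|.\tag{12}$$

Lemma 10 holds with $\varepsilon\lesssim\sqrt c\,\ell^{-2}$, so we may assume $\varepsilon\le1/4$. The rest of the proof is deterministic.

Let $H=X-\rho\rho^*$ and $\Pi=\mathrm{Id}-\rho\rho^*$. Write $H=H_0+H_\perp$, where

$$H_\perp=\Pi H\Pi,\qquad H_0=u\rho^*+\rho v^*,\qquad u=H\rho,\qquad v=\Pi H^*\rho.$$

Then $\rho^*v=0$ and $\|H_0\|_F^2=\|u\|^2+\|v\|^2$.

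*The tangent part.* Put $h=\mathcal F(H_0)=(A_1u)\overline{f_2}+f_1\overline{A_2v}$. By (9),

$$\|h\|_2^2=Q(u,u,\rho,\rho)+Q(\rho,\rho,v,v)+2\operatorname{Re}Q(u,\rho,v,\rho)\ge(1-2\varepsilon)\|H_0\|_F^2.\tag{13}$$

The set $J=\{|h|>\|h\|_1/\delta\}$ has at most $\delta|\mathcal J|$ elements, so (12) gives $\|\mathbf 1_Jh\|_2\le\frac12\|H_0\|_F$. On the complement, $\|\mathbf 1_{J^c}h\|_2^2\le\|h\|_1^2/\delta$. With (13), this gives

$$\|H_0\|_F\le2\delta^{-1/2}\|h\|_1.$$

The singular value decomposition and Cauchy–Schwarz give

$$\|\mathcal F(H_\perp)\|_1\le\|A_1\|\|A_2\|\|H_\perp\|_*\le2\|H_\perp\|_*.$$

Since $h=\mathcal F(H)-\mathcal F(H_\perp)$ and $H_0$ has rank at most two, we obtain

$$\|H\|_*\le C_1\ell^2\big(\|\mathcal F(H)\|_1+\|H_\perp\|_*\big),\tag{14}$$

where $C_1$ does not depend on $c$.

*The normal part.* For any vectors $z,z'$, we have $\langle\mathcal F(zz'^*)\overline{f_1}f_2\rangle=Q(z,\rho,\rho,z')$. Applying (9) to the singular vectors of $H$ gives

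$$\big|\langle\mathcal F(H)\overline{f_1}f_2\rangle-\rho^*H\rho\big|\le\varepsilon\|H\|_*.\tag{15}$$

Deleting off-diagonal blocks does not increase the nuclear norm, so $\|X\|_*\ge|1+\rho^*H\rho|+\|H_\perp\|_*$. By (8) and (15),

$$\|H_\perp\|_*\le(\|X\|_*-1)_++C\ell\|\mathcal F(H)\|_1+\varepsilon\|H\|_*.$$

Substitute this into (14), and choose $c$ so that $C_1\ell^2\varepsilon\le1/2$. This proves (3). ∎

## Appendix C: Proofs of the Imaging Results

### A. Proof of Proposition 1

By analyticity, the values $\tau_{kl}(s)$ are distinct outside a finite set of slow times. For large $P$, some $s_p$ avoids this set. For large $M\ge N^2$, the numbers $\exp(-\mathrm i\beta\tau_{kl}(s_p)/M)$ are also distinct. Up to nonzero column factors, the $M$ rows of $\mathcal F$ at $s_p$ form a Vandermonde matrix with these nodes. It has full column rank. ∎

### B. Proof of Lemma 3

The Wronskian of linearly independent analytic functions is not identically zero. Under (G1), we can therefore choose an interior point $s_0\in S$ at which the following determinants are all nonzero:

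- $\det(\xi_i,\xi_i')$ for $i=1,2$;
- $\det(\xi',\xi'')$ for each of the four curves $\xi$ in (G1).

Under (G2), we also require $\det(\Xi',\Xi'',\Xi''',\Xi'''')\ne0$ at $s_0$, where $\Xi=(\xi_1,\xi_2)$. Let $S'$ be a sufficiently short interval about $s_0$, and let $L_0$ be sufficiently small. For $P\ge C$, the set $\mathcal J$ contains a fraction at least $|S'|/2$ of the samples.

We treat $a$, since $b$ is identical. Let $\chi\ge0$ be smooth, equal to one on $[-1/2,1/2]^2$, and supported in $[-1,1]^2$. The site densities sum to at most $4\Delta^{-2}\chi(x/L)$. Expanding the square and applying Schur's test gives

$$\sum_k\mathbb E|\langle wa_k\rangle|^2\le4N\|w\|_2^2\,\max_{(\omega,s)\in\mathcal J}\frac1{|\mathcal J|}\sum_{(\omega',s')\in\mathcal J}\Big|\int\chi(z)e^{-\mathrm i\Psi(z)}dz\Big|,$$

where $\Psi(z)=[\omega\phi_1(s,Lz)-\omega'\phi_1(s',Lz)]/c_0$.

Put $R_1=L|\omega-\omega'|/c_0$, $R_2=\kappa L|s-s'|$ and $R=R_1+R_2$. The derivatives of $\Psi$ of orders one to five are $O(R)$, and

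$$\nabla\Psi=\frac L{c_0}\big[(\omega-\omega')\xi_1(s_0)+\omega'(s-s')\xi_1'(s_0)\big]+O\big((|S'|+L)R\big).$$

Since $\omega'\ge\omega_c/2$, our choices give $|\nabla\Psi|\ge cR$. Four integrations by parts bound the integral by

$$C(1+R)^{-4}\le C(1+R_1)^{-2}(1+R_2)^{-2}.$$

The frequencies have spacing $B/M$, and $|s_p-s_{p'}|\ge(|p-p'|-1)/P$. Comparing sums with integrals, the averages of the two factors are at most $C/\min\{M,1+\beta L\}$ and $C/\min\{P,1+\kappa L\}$. Their product is $O(1/D)$. ∎

### C. Proof of Lemma 4

We have $K=\langle e^{-\mathrm i\omega\theta(s)/c_0}\rangle$, where

$$\theta(s)=\phi_1(s,x_{k_1})-\phi_1(s,x_{k_2})+\phi_2(s,x_{k_3})-\phi_2(s,x_{k_4}).$$

Put $h_1=x_{k_1}-x_{k_2}$, $h_2=x_{k_3}-x_{k_4}$ and $R=|h_1|+|h_2|$. For a nontrivial quadruple, $\Delta/2\le R\le3L$. Integrating $\nabla_x\partial_s^n\phi_i$ along the two segments gives, for $s\in S'$ and $1\le n\le4$,

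$$\theta^{(n)}(s)=\xi_1^{(n)}(s_0)\cdot h_1+\xi_2^{(n)}(s_0)\cdot h_2+O\big((|S'|+L)R\big).$$

If the quadruple has two distinct entries, then $h_1=0$, $h_2=0$ or $h_2=\pm h_1$. By the choice of $s_0$, the main term then has modulus at least $cR$ for some $n\le2$. Under (G2), the same holds for every nontrivial quadruple with some $n\le4$.

For small $S'$ and $L_0$, it follows that $|\theta^{(n)}|\ge cR/2$ throughout $S'$. Also $|\theta'|+|\theta''|\le CR$. At each frequency, van der Corput's lemma bounds the continuous average over the retained cells by $C(\kappa\Delta)^{-1/4}$.

For arbitrary slow times, the discrete average differs from the continuous one by at most $C\kappa L/P$. For jittered slow times, $K$ is an average of at least $cP$ independent variables bounded by one, and its mean is the continuous average. Hoeffding's inequality and a union bound over the $N^4$ quadruples give the deviation $C\sqrt{\ell/P}$. ∎

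### D. Proofs of Theorem 5 and Corollary 6

By homogeneity, take $\|\rho\|=1$. Condition on the slow times. For large $C$, Lemma 3 and (6) give (5) with the value of $\nu$ required by Theorem 2.

Lemma 4, (6), the sampling hypothesis and either alternative on $\rho$ show that $\mathcal E$ has unconditional probability at least $1-e^{-t\ell}$. Theorem 2 then gives (3) on $\mathcal J$ with probability at least $1-2e^{-t\ell}\ge1-2N^{-t}$. Since $\mathcal J$ contains a fixed fraction of the samples, (3) holds for the full data with a larger constant. This proves Theorem 5.

For the corollary, set

$$m_0=\lceil C_2N\log^8N\rceil,\qquad P=\min\{m_0,\lceil\kappa L\rceil\},\qquad M=\lceil m_0/P\rceil.$$

Then $m_0\le MP\le2m_0$ and $\ell=O(\log N+\log C_2)$. Choose $C_2$ so that $m_0$ exceeds both right-hand sides in (6).

We have $\kappa L(1+\beta L)\asymp N\Delta^2/\Delta_*^2$. A large constant in the spacing hypothesis makes this quantity at least $m_0$, and so $D\ge m_0$. It also makes $\kappa\Delta$ exceed the second right-hand side in (6). Finally, $P\ge\min\{m_0,\kappa\Delta\}$. ∎

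### E. Proof of Theorem 7

Put $\tilde\phi_i(s,x)=\phi_i(s,x)-\phi_i(s,0)$. For small $L_0$, this function is holomorphic in $s$ on a fixed Bernstein ellipse, where $|\tilde\phi_i|\le CL$. Write $\omega/c_0=\kappa+\beta u$ with $|u|\le1/2$. Up to a unimodular factor independent of $k$, column $k$ of $A_i$ is

$$e^{-\mathrm i\kappa\tilde\phi_i(s,x_k)}\,e^{-\mathrm i\beta u\tilde\phi_i(s,x_k)}.$$

Truncate the Taylor series of the second factor after $n_1=\lceil C(\beta L+T)\rceil$ terms. For real $s$, the error is at most $e^{-T}$. Since $\beta\le\kappa$, the truncated product is bounded by $e^{C\kappa L}$ on the ellipse. Truncating its Chebyshev series in $s$ after $n_2=\lceil C(\kappa L+T)\rceil$ terms adds an error of at most $e^{-T}$.

The result is a polynomial of degree less than $n_1$ in $u$ and less than $n_2$ in $s$. On the product sample set, $A_i$ is therefore entrywise within $2e^{-T}$ of a matrix $\tilde A_i$ of rank at most

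$$\min\{M,n_1\}\min\{P,n_2\}\le C'T^2D.$$

By hypothesis, $\ker\tilde A_1\cap\ker\tilde A_2$ contains a subspace $V$ of dimension $\lfloor N/2\rfloor$. Let $U$ be the unitary map equal to $-\mathrm{Id}$ on $V$ and to $\mathrm{Id}$ on $V^\perp$. For unit $\rho$ and $\rho'=U\rho$, we have $\rho-\rho'\in V$, so

$$\|A_i(\rho-\rho')\|_\infty\le4\sqrt Ne^{-T}.$$

All fields of unit scenes are bounded by $\sqrt N$. Hence $\|\mathcal F(\rho\rho^*-\rho'\rho'^*)\|_\infty\le8Ne^{-T}$.

For $\rho$ uniform on the unit sphere, $|\operatorname{Tr}U|\le1$ gives

$$\mathbb E|\rho^*U\rho|^2=\frac{|\operatorname{Tr}U|^2+N}{N(N+1)}\le\frac1N\le\frac14.$$

On at least half of the sphere, therefore,

$$\|\rho\rho^*-\rho'\rho'^*\|_F^2=2-2|\rho^*\rho'|^2\ge1.$$

The data $\mathcal F(\rho\rho^*)$ are admissible for both scenes, so $\mathcal R$ errs by at least $1/2$ on one of them. Since $U$ preserves measure, the set of failures has outer measure at least $1/4$. ∎

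### F. Proof of Theorem 8

Now $a=b$. The proof of Lemma 3 applies to the single curve $\xi_1$. The proof of Lemma 4, applied to $\xi_1$ and $2\xi_1$, bounds $|\langle a_k\bar a_l\rangle|$ and $|\langle a_k^2\bar a_l^2\rangle|$ for $k\ne l$. Let $\mathcal E$ be the event that these quantities and $\|\rho\|_\infty$ are at most $\mu$, with $\|\rho\|=1$.

The only bound on two-index quadruples that is lost concerns $K(k,l,l,k)$, which now equals one. It was used in two places in Lemma 10.

First, the pattern $k_1=k_4\ne k_2=k_3$ now sums to $(u_4^*u_1)(u_2^*u_3)$, up to a diagonal term of modulus at most $\|\rho\|_\infty^2$.

Second, in Case 3 the paired slots may be $\{1,4\}$ or $\{2,3\}$. Then $w$ is a constant at most one, so $|G_{kl}|\le|\langle a_k\bar a_l\rangle|\le\mu$. The estimate of that case remains valid.

Thus (9) holds with the main term

$$(u_2^*u_1)(u_4^*u_3)+(u_4^*u_1)(u_2^*u_3).$$

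In (13), the new term adds $|\rho^*u|^2\ge0$, so the lower bound persists. In (15), replace the weight $\overline{f_1}f_2$ by $|f_1|^2-1$. For unit $z,z'$,

$$\big\langle\mathcal F(zz'^*)(|f_1|^2-1)\big\rangle=Q(z,\rho,\rho,z')-z'^*A_1^*A_1z=\rho^*zz'^*\rho+O(\varepsilon).$$

The new weight is still $O(\ell)$. The rest of Appendices B-E and C-D is unchanged. ∎
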